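# A sharp convergence condition for projection methods for systems of generalized relaxed cocoercive variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a cyclic system of $N\ge2$ generalized variational inequalities on a closed convex subset $C$ of a Hilbert space, with relaxed cocoercive and Lipschitz continuous mappings. From the constants of the mappings we compute a number $\Theta$. It has one version for mappings given on $C$ and another for mappings given on the whole space. If $\Theta<1$, there is at most one solution, and an explicit projection method converges linearly to it whenever it exists. For mappings on the whole space it always exists. If $\Theta\ge1$, then in a suitable nonseparable space every deterministic method stays away from some solution of some system with these constants. When the mappings $g_i$ of the system must send $C$ into itself, this negative result is proved for $\Theta>1$ apart from two boundary values of the constants, and for $\Theta\ge1$ if $g_i=I$. The condition $\Theta<1$ is strictly weaker than that of Ke and Ma (Fixed Point Theory Appl. 2013:189, 2013).

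**MSC:** 47J20; 65K15; 90C33

**Keywords:** systems of variational inequalities; relaxed cocoercive mappings; projection methods; sharp convergence condition

## 1 Introduction

Projection methods for systems of relaxed cocoercive variational inequalities have been analysed by many authors [1–7]. These papers give sufficient conditions for convergence in terms of the constants of the mappings. Our aim is to find the exact condition.

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We treat two settings, $D=C$ and $D=H$, for the domain $D$ of the mappings. Let $N\ge2$, with indices read modulo $N$. Given $T_i:D\times D\to H$, $f_i,g_i:D\to H$ and $\lambda_i>0$, the problem is to find $x^*\in D^N$ such that, for every $i$, $g_i(x_i^*)\in C$ and

$$\langle\lambda_iT_i(x^*_{i+1},x^*_i)+g_i(x^*_i)-f_i(x^*_{i+1}),\,u-g_i(x^*_i)\rangle\ge0,\quad\forall u\in C.\tag{1.1}$$

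In projection form, (1.1) reads

$$g_i(x_i^*)=P_CF_i(x^*),\qquad\text{where } F_i(x)=f_i(x_{i+1})-\lambda_iT_i(x_{i+1},x_i).\tag{1.2}$$

The following special cases are known.

(1) For $N=2$, $D=C$ and $g_i(C)\subset C$, (1.1) is the problem of Ke and Ma [1].

(2) If also $f_i=g_i=I$, it contains the systems of Verma [2], Chang, Lee and Chan [3], and Huang and Noor [4].

(3) Systems with mappings on the whole space were studied by Noor and Noor [5] and Kim [6].

Ke and Ma [1, Theorem 3.1] prove that an implicit scheme converges strongly to any given solution. They assume the contraction condition (3.7) below and some further restrictions. Their definition of Lipschitz continuity in the first variable forces $T_i$ to be independent of the second variable. This usage was criticized by Benhadid [8]; see also [7]. Here $T_i$ may depend on both variables.

We replace the contraction condition by $\Theta<1$, where $\Theta$ takes account of the angles between increments as well as their lengths. Under this condition, Theorem 3.1 gives linear convergence of a different, explicit scheme, a solution being assumed only when $D=C$. When $D=H$, it also covers nonmonotone $g_i$. Theorem 3.2 shows that for $\Theta\ge1$ no deterministic method converges to every given solution in every Hilbert space. For $\Theta>1$, apart from two boundary values of the constants, this remains true under the requirement $g_i(C)\subset C$ of [1].

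Several related works and borrowed ideas should be credited. Relaxed cocoercive mappings are semimonotone in the sense of Evens et al. [9], who study resolvent methods. For compositions of monotone operators, Qu, Wu and Chaffey [10] give a criterion that is exact for a particular resolvent iteration on classes defined by gain bounds. Describing increments by gain and angle is the idea of the scaled relative graph [11, 12]. Lemma 2.3 is a lossless S-procedure in the spirit of [13, 14], and weighted monotonicity goes back to Rosen [15]. The inner loop of (3.1) approximates a resolvent as in [16]. The proof of Theorem 3.2 uses the hidden-direction argument of complexity theory [17] and a slow spiral of the kind found in [18].

## 2 Preliminaries

This section defines $\Theta$ and collects the lemmas needed later. We write $r_+=\max\{r,0\}$, and $\angle(d,v)\in[0,\pi]$ for the angle between nonzero vectors.

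**Definition 2.1** Let $\gamma\ge0$, $\delta\in\mathbb R$ and $\alpha>0$. A pair of vectors $(d,w)$ is of *type* $(\gamma,\delta,\alpha)$ if

$$\langle w,d\rangle\ge-\gamma\|w\|^2+\delta\|d\|^2\quad\text{and}\quad\|w\|\le\alpha\|d\|.$$

A mapping $A$ is of this type if all its increments $(x-x',Ax-Ax')$ are. For $\gamma,\delta>0$ this means that $A$ is relaxed $(\gamma,\delta)$-cocoercive and $\alpha$-Lipschitz continuous.

Put $\nu=\delta-\gamma\alpha^2$. The following observation will be used repeatedly:

$$\text{type }(\gamma,\delta,\alpha)\text{ implies type }(0,\nu,\alpha),\text{ and the converse holds if }\|w\|=\alpha\|d\|.\tag{2.1}$$

We always assume $\nu\le\alpha$, since otherwise no pair with $d\neq0$ has the type. Then $\alpha I$ has the type. The *angle* of the type is $\chi=\arccos\max\{\nu/\alpha,-1\}$.

**Definition 2.2** The *data* are numbers $\gamma_i,\eta_i,\overline\eta_i,\kappa_i\ge0$ and $\delta_i,\rho_i,\overline\rho_i,\alpha_i,\beta_i,\overline\beta_i,\lambda_i>0$. Problem (1.1) is *admissible* if, for each $i$:

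(1) $T_i(\cdot,x)$ is of type $(\gamma_i,\delta_i,\alpha_i)$ and $T_i(x,\cdot)$ is $\kappa_i$-Lipschitz continuous, for every $x\in D$;

(2) $f_i$ is of type $(\overline\eta_i,\overline\rho_i,\overline\beta_i)$;

(3) $g_i$ is of type $(\eta_i,\rho_i,\beta_i)$.

The angles of these three types are denoted by $\chi_i^T,\chi_i^f,\chi_i^g$, and $\nu_i=\rho_i-\eta_i\beta_i^2$.

**Lemma 2.1** *Let $d,v\ne0$ and $\psi=\angle(d,v)$. If $(d,w)$ is of type $(\gamma,\delta,\alpha)$, then*

$$\langle w,v\rangle\le\alpha\|d\|\|v\|\cos\big((\psi-\chi)_+\big).$$

*In dimension at least two, equality holds for some such $w$.*

*Proof* We may assume that $\|d\|=\|v\|=1$ and that the dimension is at least two. Identify a plane containing $d,v$ with $\mathbb C$ so that $d=1$ and $v=e^{\mathrm i\psi}$. By (2.1), the projection of $w$ onto this plane lies in $\{|z|\le\alpha,\ \operatorname{Re}z\ge\nu\}$. This set is the convex hull of the arc $\{\alpha e^{\mathrm i\phi}:|\phi|\le\chi\}$. Again by (2.1), every point of the arc forms with $d$ a pair of the given type. On the arc, $\alpha\cos(\psi-\phi)$ is largest at $\phi=\min\{\psi,\chi\}$. □

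For $\psi\in[0,\pi]$ put

$$\sigma_i(\psi)=\overline\beta_i\cos\big((\psi-\chi_i^f)_+\big)+\lambda_i\alpha_i\cos\big((\pi-\psi-\chi_i^T)_+\big).$$

Let $S_i(d,v)=\|d\|\|v\|\sigma_i(\angle(d,v))$, with $S_i(d,v)=0$ if $d=0$ or $v=0$. By Lemma 2.1, in dimension at least two,

$$S_i(d,v)=\max\{\langle w-\lambda_iw',v\rangle:(d,w)\text{ has the type of }f_i,\ (d,w')\text{ has the type of }T_i\}.\tag{2.2}$$

In dimension one, $S_i$ is still an upper bound.

Next set

$$(\hat\eta_i,\hat\rho_i)=(0,\nu_i)\ \text{ in the setting }D=C,\qquad(\hat\eta_i,\hat\rho_i)=(\eta_i,\rho_i)\ \text{ in the setting }D=H,$$

and

$$m_i(\phi)=\min\{r\ge0:\hat\eta_ir^2+r\cos\phi\ge\hat\rho_i\},\qquad0\le\phi\le\chi_i^g.$$

The value $r=\beta_i$ satisfies this inequality, so $m_i\le\beta_i$. Consider the condition

$$\nu_i>-\beta_i\quad\text{and}\quad m_i(0)>\lambda_i\kappa_i\qquad\text{for all }i.\tag{2.3}$$

It implies $\hat\rho_i>0$, and then

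$$m_i(\phi)=\frac{2\hat\rho_i}{\cos\phi+\sqrt{\cos^2\phi+4\hat\eta_i\hat\rho_i}}$$

is continuous and strictly increasing. For $D=C$ it equals $\nu_i/\cos\phi$.

**Definition 2.3** If (2.3) fails, put $\Theta=\infty$. Otherwise put

$$G_i(\omega)=\max\Big\{\frac{\sigma_i(\psi)_+}{m_i(|\psi-\omega|)-\lambda_i\kappa_i}:\ \psi\in[0,\pi],\ |\psi-\omega|\le\chi_i^g\Big\},\tag{2.4}$$

$$\Theta=\max\Big\{\prod_{i=1}^NG_i\big(\angle(d_i,d_{i+1})\big):\ d_1,\dots,d_N\in\mathbb R^N\setminus\{0\}\Big\}.$$

We write $\Theta_C$ or $\Theta_H$ when the setting matters.

The maxima exist by compactness, since the $d_i$ may be taken to be unit vectors. For two inequalities,

$$\Theta=\max_{0\le\omega\le\pi}G_1(\omega)G_2(\omega).$$

**Definition 2.4** A *configuration* is a family $X=(d_i,v_i)_{i=1}^N$ of vectors in a real Hilbert space. Put

$$\begin{aligned}
q_i^1(X)&=\langle v_i,d_i\rangle+\hat\eta_i\|v_i\|^2-\hat\rho_i\|d_i\|^2,\\
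q_i^2(X)&=\beta_i^2\|d_i\|^2-\|v_i\|^2,\\
q_i^3(X)&=S_i(d_{i+1},v_i)+\lambda_i\kappa_i\|d_i\|\|v_i\|-\|v_i\|^2.
\end{aligned}$$

We call $X$ *critical* if $X\ne0$ and all $q_i^j(X)\ge0$.

**Lemma 2.2**

(1) *If $\Theta<1$, no configuration is critical.*

(2) *If $\Theta\ge1$, there is a critical configuration in $\mathbb R^{2N}$, except possibly when $D=H$ and $\nu_i\le-\beta_i$ for some $i$.*

(3) *If $D=C$, $\Theta_C>1$ and $\nu_i\notin\{\beta_i,\lambda_i\kappa_i\}$ for all $i$, it can be chosen with $q_i^1,q_i^2>0$ whenever $d_i\ne0$.*

*Proof* (1) Let $X$ be critical. Since all $q_i^2\ge0$, some $d_i$ is nonzero. For such an $i$, the inequalities $q_i^1\ge0$ and $\hat\rho_i>0$ give $v_i\ne0$. With $r=\|v_i\|/\|d_i\|\le\beta_i$ and $\phi_i=\angle(d_i,v_i)$ we have

$$\cos\phi_i\ge\hat\rho_i/r-\hat\eta_ir\ge\nu_i/\beta_i.$$

Hence $\phi_i\le\chi_i^g$ and $r\ge m_i(\phi_i)$. Dividing $q_i^3\ge0$ by $\|v_i\|$ gives

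$$0<\big(m_i(\phi_i)-\lambda_i\kappa_i\big)\|d_i\|\le S_i(d_{i+1},v_i)/\|v_i\|.$$

In particular, $d_{i+1}\ne0$. Let $\psi_i=\angle(d_{i+1},v_i)$ and $\omega_i=\angle(d_i,d_{i+1})$. The triangle inequality for angles gives $|\psi_i-\omega_i|\le\phi_i$. As $m_i$ increases, $\|d_i\|\le G_i(\omega_i)\|d_{i+1}\|$. Going around the cycle and multiplying, we obtain $\Theta\ge1$.

(2) Suppose first that $m_j(0)\le\lambda_j\kappa_j$ for some $j$. For $D=C$ this includes the case $\nu_j\le-\beta_j$. Take $d_j\ne0$, $v_j=m_j(0)d_j$, and all other vectors zero. This configuration is critical.

Now let (2.3) hold. Choose vectors $d_i$ and angles $\psi_i$ attaining $\Theta$, and let $\omega_i=\angle(d_i,d_{i+1})$. Since $\Theta\ge1$, the $d_i$ can be rescaled so that $\|d_i\|\le G_i(\omega_i)\|d_{i+1}\|$ for all $i$. In a plane containing $d_i$ and $d_{i+1}$, choose $v_i$ with

$$\angle(d_{i+1},v_i)=\psi_i,\qquad\angle(d_i,v_i)=|\psi_i-\omega_i|,\qquad\|v_i\|=m_i(|\psi_i-\omega_i|)\|d_i\|.$$

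Then $q_i^1=0$, $q_i^2\ge0$ and $q_i^3\ge0$.

(3) In the first case of (2) we now have $\nu_j<\lambda_j\kappa_j$. Take instead $v_j=rd_j$ with $0\le r\le\lambda_j\kappa_j$ and $\nu_j<r<\beta_j$.

In the second case, all $\chi_i^g$ are positive. Move each $\psi_i$ slightly towards $\omega_i$ so that $|\psi_i-\omega_i|<\chi_i^g$. Then replace $m_i(|\psi_i-\omega_i|)$ by a slightly larger number below $\beta_i$. For small changes, the product of the quotients in (2.4) stays above $1$, and the same construction applies. □

**Lemma 2.3** *If $\Theta<1$, there are positive numbers $\tau_i^j$ and $\varepsilon$, depending only on the data and the setting, such that every configuration in every real Hilbert space satisfies*

$$\sum_{i=1}^N\sum_{j=1}^3\tau_i^jq_i^j(X)\le-\varepsilon\sum_{i=1}^N\big(\|d_i\|^2+\|v_i\|^2\big).\tag{2.5}$$

*Proof* Each $q_i^j$ is a continuous function of the Gram matrix $\Gamma$ of $X$, positively homogeneous of degree one. Every positive semidefinite matrix of order $2N$ is the Gram matrix of a configuration in $\mathbb R^{2N}$.

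The functions $q_i^1$ and $q_i^2$ are linear in $\Gamma$. Adding Gram matrices corresponds to taking orthogonal direct sums of configurations. A direct sum of two pairs of one type has that type, so (2.2) gives

$$S_i(d\oplus d',v\oplus v')\ge S_i(d,v)+S_i(d',v').$$

The product $\|d\|\|v\|$ has the same property by the Cauchy–Schwarz inequality. Thus $q_i^3$ is superadditive, and hence concave, in $\Gamma$.

Let $\mathcal K$ be the compact convex set of positive semidefinite matrices of trace one. By Lemma 2.2(1), $\max_{\Gamma\in\mathcal K}\min_{i,j}q_i^j(\Gamma)<0$. For a continuous concave–convex function on a product of compact convex sets, the maximum and minimum may be interchanged [19]. Hence there is a probability vector $(\tau_i^j)$ with $\max_{\mathcal K}\sum\tau_i^jq_i^j<0$. A small perturbation makes all its entries positive, and homogeneity gives (2.5). □

The last lemma is standard.

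**Lemma 2.4** *Let $Z$ be a nonempty closed convex subset of a Hilbert space. Let $\Phi$ be $\mu$-strongly monotone and $L$-Lipschitz continuous on $Z$, where $0<\mu\le L$. Then exactly one $z^*\in Z$ satisfies $\langle\Phi(z^*),z-z^*\rangle\ge0$ for all $z\in Z$. If $z\in Z$, $\|p-\Phi(z)\|\le\frac\mu2\|z-z^*\|$ and $0<a\le\mu/(8L^2)$, then*

$$\|P_Z(z-ap)-z^*\|^2\le(1-\mu a/2)\|z-z^*\|^2.$$

*Proof* The solutions are the fixed points of the contraction $P_Z(I-a\Phi)$. Moreover, $\langle p-\Phi(z^*),z-z^*\rangle\ge\frac\mu2\|z-z^*\|^2$ and $\|p-\Phi(z^*)\|\le2L\|z-z^*\|$. Nonexpansiveness of $P_Z$ gives the factor $1-\mu a+4L^2a^2\le1-\mu a/2$. □

## 3 Main results

We first give the projection method and prove its convergence for $\Theta<1$. We then show that this condition is sharp and derive some special cases.

If $D=C$, put $t_i=0$. If $D=H$ and (2.3) holds, fix $t_i$ with

$$0\le t_i<1/\beta_i,\qquad t_i+\rho_it_i^2\ge\eta_i.$$

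This is possible because $\nu_i>-\beta_i$.

**Theorem 3.1** *Let $\Theta<1$. There are real numbers $\vartheta_i$, an integer $k\ge0$ and positive numbers $\bar a,c,M$, depending only on the data, the setting and the $t_i$, such that the following hold for every admissible problem* (1.1).

(1) *There is at most one solution. If $D=H$, there is exactly one.*

(2) *Let $x^*$ be a solution and $z^*=(x_i^*,g_i(x_i^*))_i$. For $x^0\in D^N$, $u^0\in C^N$ and $0<a_n\le\bar a$, define $z^n=(x_i^n,u_i^n)_i$ by*

$$\begin{cases}
y_i^{n,0}=x_i^n,\qquad y_i^{n,j+1}=x_i^n-t_i\big(g_i(y_i^{n,j})-u_i^n\big),\quad0\le j<k,\\
r_i^n=g_i(y_i^{n,k})-u_i^n,\\
x_i^{n+1}=P_D(x_i^n-a_nr_i^n),\\
u_i^{n+1}=P_C\big((1-a_n)u_i^n+a_n(F_i(x^n)+\vartheta_ir_i^n)\big).
\end{cases}\tag{3.1}$$

*Then*

$$\|z^n-z^*\|\le M\exp\Big(-c\sum_{j<n}a_j\Big)\|z^0-z^*\|.\tag{3.2}$$

*In particular, $x^n\to x^*$ strongly if $\sum a_n=\infty$, and the convergence is linear for constant $a_n$. If $D=C$, one can take $k=0$, and the mappings are evaluated only on $C$.*

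*Proof* Let $Z=(D\times C)^N$. For $z=(x_i,u_i)_i\in Z$, let $y_i(z)$ be the fixed point in $D$ of the contraction $y\mapsto x_i-t_i(g_i(y)-u_i)$. Put $r_i(z)=g_i(y_i(z))-u_i$, so that $y_i(z)=x_i-t_ir_i(z)$.

Take two points of $Z$ and write $\Delta$ for the difference of values at these points. Put $d_i=\Delta x_i$, $v_i=\Delta u_i$ and $X=(d_i,v_i)_i$. The pair

$$(d_i-t_i\Delta r_i,\ v_i+\Delta r_i)$$

is an increment of $g_i$. Hence

$$\|\Delta r_i\|\le\frac{\beta_i\|d_i\|+\|v_i\|}{1-t_i\beta_i}.\tag{3.3}$$

By (2.1), both quadratic forms $q_i^1$ and $q_i^2$ are nonnegative at this pair. Multiplying them by the numbers $\tau_i^1,\tau_i^2$ of Lemma 2.3 and expanding, we obtain

$$\begin{aligned}
0\le{}&\tau_i^1q_i^1(X)+\tau_i^2q_i^2(X)+\langle\Delta r_i,A_id_i-B_iv_i\rangle\\
&+\big[\tau_i^1(\hat\eta_i-t_i-\hat\rho_it_i^2)+\tau_i^2(t_i^2\beta_i^2-1)\big]\|\Delta r_i\|^2,
\end{aligned}\tag{3.4}$$

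where

$$A_i=\tau_i^1+2t_i(\tau_i^1\hat\rho_i-\tau_i^2\beta_i^2),\qquad B_i=\tau_i^1(t_i-2\hat\eta_i)+2\tau_i^2.$$

The square bracket in (3.4) is nonpositive by the choice of $t_i$. Applying (2.5) to a configuration whose only nonzero vector is $d_i$ gives $\tau_i^1\hat\rho_i>\tau_i^2\beta_i^2$. Thus $A_i>0$.

Changing the two variables of $T_i$ one at a time and using (2.2), we get

$$\langle\Delta F_i,v_i\rangle\le S_i(d_{i+1},v_i)+\lambda_i\kappa_i\|d_i\|\|v_i\|,$$

that is,

$$\langle v_i-\Delta F_i,v_i\rangle\ge-q_i^3(X).\tag{3.5}$$

Put $\vartheta_i=B_i/\tau_i^3$ and

$$\Phi(z)=\big(r_i(z),\ u_i-F_i(x)-\vartheta_ir_i(z)\big)_{i=1}^N.$$

Let $\langle\cdot,\cdot\rangle_*$ be the inner product on $H^{2N}$ that gives weight $A_i$ to $x_i$ and weight $\tau_i^3$ to $u_i$. In this inner product, $P_Z$ still acts componentwise by $P_D$ and $P_C$. From (3.4), (3.5) and (2.5),

$$\begin{aligned}
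\langle\Delta\Phi,\Delta z\rangle_*&=\sum_i\Big(\langle\Delta r_i,A_id_i-B_iv_i\rangle+\tau_i^3\langle v_i-\Delta F_i,v_i\rangle\Big)\\
&\ge-\sum_{i,j}\tau_i^jq_i^j(X)\ \ge\ \varepsilon\|\Delta z\|^2.
\end{aligned}$$

Together with (3.3), this shows that $\Phi$ is $\mu$-strongly monotone and $L$-Lipschitz continuous for $\|\cdot\|_*$, with $\mu$ and $L$ independent of the particular problem. By Lemma 2.4, the variational inequality for $\Phi$ on $Z$ has exactly one solution.

If $x^*$ solves (1.1), then $y_i(z^*)=x_i^*$ and $r_i(z^*)=0$, so $z^*$ is that solution. This proves uniqueness.

Now let $D=H$, and let $z$ solve the variational inequality for $\Phi$. The variables $x_i$ are unconstrained, so $r_i(z)=0$. Therefore $y_i(z)=x_i$ and $g_i(x_i)=u_i\in C$. The inequalities for the variables $u_i$ are then exactly (1.1). This proves (1).

For (2), the contraction estimate gives $\|y_i^{n,k}-y_i(z^n)\|\le(t_i\beta_i)^kt_i\|r_i(z^n)\|$. Since $r_i(z^*)=0$,

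$$\|r_i^n-r_i(z^n)\|\le(t_i\beta_i)^{k+1}\|r_i(z^n)-r_i(z^*)\|.$$

By (3.3), we can fix $k$ so that (3.1) has the form $z^{n+1}=P_Z(z^n-a_np^n)$ with

$$\|p^n-\Phi(z^n)\|_*\le\tfrac\mu2\|z^n-z^*\|_*.$$

For $D=C$ the left side vanishes already for $k=0$. Lemma 2.4 and the equivalence of the two norms give (3.2), with $\bar a=\mu/(8L^2)$ and $c=\mu/4$. □

The parameters $\vartheta_i$ and $\bar a$ are not given in closed form. They come from (2.5), a finite-dimensional convex feasibility problem that involves only the data.

By a *deterministic method* we mean any rule that knows $H$, $C$, $D$ and the data, and that at step $n$ evaluates one of the mappings at one point of its domain and returns some $x^n\in H^N$. Its choices may depend in any way on the values already seen.

**Theorem 3.2** *Let $\Theta\ge1$. There are a nonseparable Hilbert space $H$ and a closed convex set $C\subset H$ with the following property. For every deterministic method, some admissible problem* (1.1) *has a solution $x^*$ such that*

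$$\|x^n-x^*\|\ge1\quad\text{for all }n.\tag{3.6}$$

*The construction can also meet the following requirements.*

(1) *If $\nu_i=\beta_i=1$ for all $i$, one can take $g_i=I$. If $\overline\rho_i-\overline\eta_i=\overline\beta_i=1$, one can take $f_i=I$.*

(2) *If $D=C$, $\Theta_C>1$ and $\nu_i\notin\{\beta_i,\lambda_i\kappa_i\}$ for all $i$, one can have $g_i(C)\subset C$ for all $i$.*

*In a separable space, the same statements hold with* (3.6) *restricted to $n\le n_0$, where $n_0$ is arbitrary and $\|x^*\|$ is bounded independently of $n_0$.*

*Proof* Let $E$ be a nonseparable Hilbert space, and let $\xi$ range over its unit vectors. For $h\in E^p$, let $h_\xi\in\mathbb R^p$ be the vector of inner products of the coordinates of $h$ with $\xi$. For $d\in\mathbb R^p$, let $d\otimes\xi\in E^p$ be obtained by multiplying $\xi$ by each coordinate of $d$.

*Step 1: a reduction.* It suffices to construct $H=E^p\oplus Y$ and admissible problems indexed by $\xi$, with $C,T_i,f_i$ independent of $\xi$, such that:

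(a) problem $\xi$ has a solution $x_i^\xi=(d_i\otimes\xi,y_i)$, where $d_i,y_i$ do not depend on $\xi$ and $\sum\|d_i\|^2=1$;

(b) for $(h,y)\in D$, the value $g_i(h,y)$ is the same for all $\xi$ with $h_\xi=0$.

Indeed, run the method and answer each query to $g_i$ with the common value in (b). Every finite part of this run is a run on one of the problems, so the run is well defined. Choose $\xi$ orthogonal to the coordinates in $E^p$ of all the countably many queries and outputs. The whole run is then the run on problem $\xi$, and (a) gives (3.6). For finitely many steps, $E=\ell^2$ suffices.

*Step 2: the case $D=H$ with $\nu_j\le-\beta_j$ for some $j$.* Take $H=E$, $C=\{0\}$, $T_i(y,x)=\alpha_iy$, $f_i=\overline\beta_iI$, and $g_i=\beta_iI$ for $i\ne j$. With a fixed linear isometry $W:E\oplus\mathbb R\to E$, put

$$g_j(x)=\beta_jW\big(x-\langle x,\xi\rangle\xi,\ \langle x,\xi\rangle-1\big).$$

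Its increments satisfy $\|w\|=\beta_j\|d\|$ and $\langle w,d\rangle\ge-\beta_j\|d\|^2\ge\nu_j\|d\|^2$. So the problem is admissible by (2.1). It has the solution $x_j=\xi$, $x_i=0$ for $i\neq j$, and (b) holds.

In all other cases, Lemma 2.2 gives a critical configuration $(d_i,v_i)_i$ in $V=\mathbb R^{2N}$. We normalize it so that $\sum\|d_i\|^2=1$, and take $p=2N$.

*Step 3: the mappings $f_i,T_i$ and a convex set.* In a Euclidean space of even dimension, if $d\ne0$, any vector $w$ can be written as $w=re^{\phi J}d$. Here $r\ge0$, $\phi\in[0,\pi]$, and $J$ is orthogonal with $J^2=-I$.

For $d,w\in V$, let $L[d,w]$ act on $E^{2N}$ by the matrix $re^{\phi J}$, and on $Y$ as $rI$. It multiplies all norms by $r$, and $\langle L[d,w]x,x\rangle\ge r\cos\phi\,\|x\|^2$. Hence it has every type that $(d,w)$ has. It also sends $d\otimes\xi$ to $w\otimes\xi$. For $d=w=0$, let $L[d,w]$ be the relevant Lipschitz constant times $I$.

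Choose $w_i^f,w_i^T\in V$ attaining $S_i(d_{i+1},v_i)$ in (2.2). Choose $w_i^\kappa\in V$ with $\|w_i^\kappa\|\le\kappa_i\|d_i\|$ and $\langle w_i^\kappa,v_i\rangle=-\kappa_i\|d_i\|\|v_i\|$. Put

$$f_i=L[d_{i+1},w_i^f],\qquad T_i(y,x)=L[d_{i+1},w_i^T]y+L[d_i,w_i^\kappa]x+c_i,$$

with constants $c_i\in Y$. These mappings satisfy Definition 2.2. The vector $p_i=w_i^f-\lambda_i(w_i^T+w_i^\kappa)$ satisfies $\langle p_i-v_i,v_i\rangle=q_i^3\ge0$.

At a point of the form in (a), the $E^{2N}$-component of $F_i$ is $p_i\otimes\xi$. Its $Y$-component does not depend on $\xi$, and $c_i$ can give it any prescribed value. Thus, for $x^\xi\in D^N$, (a) follows from:

(a′) $g_i(x_i^\xi)=(v_i\otimes\xi,y_i')\in C$, and $C$ has an outward normal $((p_i-v_i)\otimes\xi,y_i'')$ at this point, with $y_i',y_i''$ independent of $\xi$.

Let $H_0=E^{2N}\oplus\mathbb R^N$, and let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Let $C_0\subset H_0$ be the closed convex hull of all the points

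$$(d_i\otimes\xi,0)\quad\text{and}\quad u_i^\xi=(v_i\otimes\xi,e_i),\qquad1\le i\le N,\ \|\xi\|=1.$$

For a large $K$ independent of $\xi$, the vector $n_i^\xi=((p_i-v_i)\otimes\xi,Ke_i)$ is an outward normal to $C_0$ at $u_i^\xi$. Indeed,

$$\langle n_i^\xi,u_i^{\xi'}-u_i^\xi\rangle=\langle p_i-v_i,v_i\rangle(\langle\xi,\xi'\rangle-1)\le0,$$

and for every other generating point the corresponding inner product is a uniformly bounded quantity minus $K$.

*Step 4: the main assertion and* (1). Let $x_i^\xi=u_i^\xi$ if $d_i=v_i$, and $x_i^\xi=(d_i\otimes\xi,0)$ otherwise. On $H_0$ put

$$g_i^0(x)=L[d_i,v_i](x-x_i^\xi)+u_i^\xi.$$

This mapping does not depend on $\xi$, and it is of type $(\hat\eta_i,\hat\rho_i,\beta_i)$. If $D=H$, take $H=H_0$, $C=C_0$ and $g_i=g_i^0$. Then (a′) and (b) hold.

If $D=C$, take $H=H_0\oplus(H_0\oplus V)$ and $C=C_0\times\{0\}$. The formula $R_\xi(h,b)=(h-h_\xi\otimes\xi,\,b,\,h_\xi)$ defines a linear isometry from $H_0$ into $H_0\oplus V$. With $\ell_i=\|L[d_i,v_i]\|\le\beta_i$, put

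$$g_i(x,0)=\Big(g_i^0(x),\ \sqrt{\beta_i^2-\ell_i^2}\;R_\xi(x-x_i^\xi)\Big).$$

Its increments satisfy $\|w\|=\beta_i\|d\|$ and $\langle w,d\rangle\ge\nu_i\|d\|^2$, so it has the required type by (2.1). Property (a′) holds at $(x_i^\xi,0)$, with the normal $(n_i^\xi,0)$. Property (b) holds because $R_\xi(h-d_i\otimes\xi,b)=(h,b,-d_i)$ when $h_\xi=0$.

If $\nu_i=\beta_i=1$, then $v_i=d_i$, and both constructions give $g_i=I$. Likewise $f_i=I$ under the stated condition on its constants. This proves (1).

*Step 5: proof of* (2). We use the configuration of Lemma 2.2(3). By its strict inequalities, for $\beta_i'<\beta_i$ close to $\beta_i$ there are $w_i\in V$, $\phi_i\in[0,\pi]$ and an orthogonal $J_i$ on $V\oplus V$ with $J_i^2=-I$ such that

$$\beta_i'e^{\phi_iJ_i}(d_i,0)=(v_i,w_i),\qquad\beta_i'\cos\phi_i+\eta_i\beta_i'^2>\rho_i.$$

If $d_i=0$, we take $\phi_i=0$ and use $\nu_i<\beta_i$. By continuity there is $\varepsilon_0>0$ with the following property.

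(P) A pair $(d,w)$ is of type $(\eta_i,\rho_i,\beta_i)$ if $\|w-\beta_i'Ud\|\le\varepsilon_0\|d\|$ for some linear isometry $U$ with $\langle Ud,d\rangle\ge\cos\phi_i\|d\|^2$.

Fix $\epsilon>0$ with $4\pi\epsilon\max_i\beta_i\le\varepsilon_0$. Write the points of $H_1=H_0\oplus V\oplus\mathbb R$ as $x=(h,b,w,t)$, and let

$$D_1=\{x\in H_1:\|w\|\le e^{-1/\epsilon}t\}.$$

For $x\in D_1$ put $y=(h_\xi,w)\in V\oplus V$ and

$$\zeta(x)=\big(1-\epsilon\log\max\{1,\|y\|,t/\|y\|\}\big)_+,$$

with $\zeta(x)=0$ if $y=0$. Let $U_i(x)$ act as $e^{\zeta(x)\phi_iJ_i}$ on $(V\otimes\xi)\oplus V\cong V\oplus V$, and as the identity on the orthogonal complement. Put

$$g_i^1(x)=\beta_i'U_i(x)x+(0,e_i,0,K_1),\qquad K_1=2e^{2/\epsilon}\max_i\beta_i.$$

This mapping has four properties.

(i) If $h_\xi=0$, then $\|y\|\le e^{-1/\epsilon}t$, so $\zeta(x)=0$. Thus $g_i^1$ satisfies (b).

(ii) $g_i^1(d_i\otimes\xi,0,0,0)=(v_i\otimes\xi,e_i,w_i,K_1)$, because $\zeta=1$ at this point if $d_i\ne0$.

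(iii) If $\zeta(x)>0$, then $\|y\|<e^{1/\epsilon}$. So always $\|U_i(x)x-x\|\le2e^{1/\epsilon}$. The $w$-component of $g_i^1(x)$ therefore has norm at most $\beta_i'(\|w\|+2e^{1/\epsilon})\le e^{-1/\epsilon}(\beta_i't+K_1)$. Thus $g_i^1(D_1)\subset D_1$.

(iv) If $x,x'\in D_1$ and $\|y'\|\le\|y\|$, then

$$\|g_i^1(x)-g_i^1(x')-\beta_i'U_i(x)(x-x')\|\le\pi\beta_i'|\zeta(x)-\zeta(x')|\,\|y'\|\le\tfrac{\varepsilon_0}2\|x-x'\|.$$

To see the last inequality, we may assume $y'\ne0$. As a function of $r=\|y\|>0$ and $t\geq0$, $\zeta$ is locally Lipschitz continuous, with both partial derivatives bounded in modulus by $\epsilon/r$. Hence $|\zeta(x)-\zeta(x')|\le2\epsilon\|x-x'\|/\|y'\|$. By (iv) and (P), $g_i^1$ is $\beta_i$-Lipschitz continuous.

Finally, let $H=H_1\oplus\mathbb R$, $\varphi(x)=\epsilon\operatorname{dist}((h,b),C_0)$ and

$$C=\{(x,s):x\in D_1,\ s\ge\varphi(x)\},\qquad g_i(x,s)=\big(g_i^1(x),\ \beta_i'(s-\varphi(x))+\varphi(g_i^1(x))\big).$$

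The set $C$ is closed, convex and independent of $\xi$. By (iii), $g_i(C)\subset C$, and (b) follows from (i). The mapping $g_i$ differs from $(x,s)\mapsto(g_i^1(x),\beta_i's)$ by a mapping with Lipschitz constant at most $2\epsilon\beta_i\le\varepsilon_0/2$. By (iv) and (P), it has the required type.

Take $x_i^\xi=(d_i\otimes\xi,0,0,0,0)\in C$. By (ii), $g_i(x_i^\xi)=(u_i^\xi,w_i,K_1,0)$. Every $(x,s)\in C$ satisfies

$$\langle n_i^\xi,(h,b)-u_i^\xi\rangle\le\|n_i^\xi\|\operatorname{dist}((h,b),C_0)\le\|n_i^\xi\|s/\epsilon.$$

So $(n_i^\xi,0,0,-\|n_i^\xi\|/\epsilon)$ is an outward normal to $C$ at $g_i(x_i^\xi)$. Since $\|n_i^\xi\|$ does not depend on $\xi$, (a′) holds. □

For the class $g_i(C)\subset C$, we make no claim in the boundary cases not covered by (1) and (2).

We next compare $\Theta_C<1$ with the condition of Ke and Ma. Put

$$\theta_i^T=\sqrt{1-2\lambda_i\delta_i+2\lambda_i\gamma_i\alpha_i^2+\lambda_i^2\alpha_i^2},\qquad\theta_i^f=\sqrt{1-2\overline\rho_i+\overline\beta_i^2+2\overline\eta_i\overline\beta_i^2},\qquad\theta_i^g=\sqrt{1-2\nu_i+\beta_i^2}.$$

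For $N=2$ these are the six numbers $\theta_1,\dots,\theta_6$ of [1].

**Corollary 3.1** *Let $D=C$ and $\kappa_i=0$ for all $i$. Suppose that*

$$\theta_i^g<1\ \text{ for all }i,\qquad\prod_i(\theta_i^T+\theta_i^f)<\prod_i(1-\theta_i^g).\tag{3.7}$$

*Then $\Theta_C<1$. In particular, Theorem* 3.1 *applies under the hypotheses of* [1, Theorem 3.1], *and the further requirement $\theta_2^T+\theta_2^f\ge1$ made there is not needed.*

*Proof* For $w,w'$ as in (2.2), expanding the squares gives $\|w-d\|\le\theta_i^f\|d\|$ and $\|d-\lambda_iw'\|\le\theta_i^T\|d\|$. Hence $\sigma_i\le\theta_i^T+\theta_i^f$. From $\theta_i^g<1$ we get $0<\nu_i\le\beta_i$, so $(\theta_i^g)^2\ge(1-\nu_i)^2$ and $m_i\ge\nu_i\ge1-\theta_i^g$. Thus (2.3) holds and $G_i\le(\theta_i^T+\theta_i^f)/(1-\theta_i^g)$. □

When $g_i=I$, the auxiliary variables $u_i$ can be dropped, and a solution need not be assumed.

**Corollary 3.2** *Let $N=2$, $D=C$ and $g_1=g_2=I$, with $\eta_i=0$ and $\rho_i=\beta_i=1$. Suppose that $\lambda_i\kappa_i<1$ for $i=1,2$ and*

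$$\sigma_1(\omega)_+\,\sigma_2(\omega)_+<(1-\lambda_1\kappa_1)(1-\lambda_2\kappa_2),\quad\forall\omega\in[0,\pi].\tag{3.8}$$

*Then every admissible problem has exactly one solution $x^*$. There are $\bar a,c,M>0$, depending only on the data, such that for $x^0\in C^2$ and $0<a_n\le\bar a$ the iteration*

$$x_i^{n+1}=P_C\big((1-a_n)x_i^n+a_nF_i(x^n)\big),\qquad i=1,2,$$

*satisfies* (3.2) *with $x$ in place of $z$. If either assumption fails, some admissible problem with $g_1=g_2=I$ has infinitely many solutions.*

*Proof* Here $\chi_i^g=0$ and $m_i(0)=1$, so the assumptions say exactly that $\Theta_C<1$. Configurations with $v_i=d_i$ have $q_i^1=q_i^2=0$. By (3.5) and (2.5), the mapping $x\mapsto(x_i-F_i(x))_i$ is strongly monotone on $C^2$ for the weights $\tau_i^3$, and Lemma 2.4 applies. For the converse, when $g_i=I$ the problem in Step 4 above does not depend on $\xi$, and every $x^\xi$ solves it. □

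**Example 3.1** In Corollary 3.2, let $f_i=I$, of type $(0,1,1)$, and let $\kappa_i=0$. Let $T_1$ be of type $(0,1,\sqrt{1.01})$ and $T_2$ of type $(0,1,1)$, with $\lambda_1=\lambda$ and $\lambda_2=\frac12$. Then $\sigma_2(\omega)=\frac12\cos\omega$, and $\sigma_1(\omega)=(1-\lambda)\cos\omega+\frac\lambda{10}\sin\omega$ for $\omega\le\pi/2$. Hence

$$\Theta=\tfrac14\Big(1-\lambda+\sqrt{(1-\lambda)^2+\lambda^2/100}\Big).$$

So $\Theta<1$ exactly when $\lambda^2<800(\lambda+1)$, which holds for all $0<\lambda\le800$. Condition (3.7) fails for every $\lambda\ge3$.

**Example 3.2** Let $(\eta_i,\rho_i,\beta_i)=(1,\frac34,1)$, $\kappa_i=0$ and $\overline\beta_i+\lambda_i\alpha_i<\frac12$. The type of $g_i$ contains nonmonotone mappings, such as the plane rotation by $\arccos(-\frac14)$.

In the setting $D=H$ we have $m_i\ge\frac12$, so $\Theta_H<1$. Every admissible problem on the whole space therefore has a unique solution, and (3.1) with a small constant step converges to it linearly.

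Admissible problems on $C$ also have at most one solution. Indeed, by (1.1) and (3.5), the differences $d_i=\Delta x_i$, $v_i=\Delta g_i(x_i)$ of two distinct solutions would form a critical configuration for the setting $D=H$. However, $\nu_i=-\frac14$, so $\Theta_C=\infty$ and Theorem 3.2(2) applies. Thus, when the mappings are available only on $C$, every deterministic method fails on some uniquely solvable problem in a nonseparable space, even with $g_i(C)\subset C$.
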